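# Collapse and Survival of Stable Clearinghouses in Random Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a stable clearinghouse is abandoned by agents who can match before it opens. In our model $n$ men and $n$ women, patient and risk neutral, may pair off early without transfers or wait for $n^{\kappa+o(1)}$ entrants on each side, where $\kappa\le1$. Entry unbalances the market, and each side has a fixed chance of ending up short. Utilities are a bounded function of types plus an independent shock whose log-tail is of order $-t^\theta$. A pairwise-stable lottery over early matchings always exists. We prove that if $\theta>1$, as with Gaussian shocks, and $\kappa>1/2$, then with high probability every stable clearinghouse collapses: in every such lottery the expected number of early agents who wait is $O(n^{1-\delta})$, for some $\delta>0$. The same holds for uniform utilities. If $\theta<1$ and $\kappa$ is close enough to 1, the conclusion is reversed and almost everyone waits. The collapse theorem extends to approximately stable lotteries, and in that form neither of its two thresholds can be lowered.

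## 1 Introduction

The standard remedy for a labor market that unravels is a clearinghouse that selects a stable matching. The remedy usually works (Roth, 1991), but stable clearinghouses have also been abandoned (Roth and Xing, 1994; McKinney, Niederle and Roth, 2005). Can a small amount of uncertainty destroy a large stable clearinghouse? If so, what distinguishes the markets in which it survives?

Du and Livne (2010) raised the first question in an assortative market where a few agents arrive late. They found that a quarter of the equally ranked couples want to leave early when everyone else waits. With one late couple, they found that a large market usually has no pairwise-stable early matching, a situation they call chaos, and they suggested that such markets are likely to collapse. Nonexistence, however, does not tell us how many agents leave. Moreover, a typical couple's gain from leaving in their model is of order $1/n$, so any fixed cost of contracting removes it.

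We keep their timing and their notion of stability, and change two things. Preferences have an idiosyncratic component, and the late entrants are not split evenly between the two sides, so that agents do not know which side will be short. We also allow lotteries over early matchings, which guarantees that a pairwise-stable outcome exists.

Our main result is that collapse is then unavoidable. Suppose that the taste shocks have a tail exponent $\theta>1$ and that there are at least $n^{1/2+\varepsilon}$ entrants on each side. Then, with high probability, the expected fraction of early agents who wait vanishes in every pairwise-stable outcome, under every stable clearinghouse. The entrants can be a vanishing share of the market, and the uncertainty about the head count can be a single agent. The result survives any fixed cost of contracting early.

A second group of results describes the limits of this phenomenon. If $\theta<1$ and there are enough entrants, almost everyone waits in every pairwise-stable outcome. With $n^{1-o(1)}$ entrants this gives a dichotomy: the clearinghouse keeps almost no early agents when $\theta>1$ and almost all of them when $\theta<1$. With fewer than $n^{1/2-\varepsilon}$ entrants, some stable clearinghouse can keep almost everyone in an approximately stable outcome. Even so, when $\theta>1$ a single entrant makes universal waiting highly unstable. For Gaussian shocks and an entrant equally likely to be of either sex, almost all agents can simultaneously raise their expected utility by a factor approaching $\sqrt2$.

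The idea that uncertainty about the short side encourages early contracts is due to Li and Rosen (1998), where risk-averse agents seek insurance. It also appears in Niederle, Roth and Ünver (2013). McKinney, Niederle and Roth (2005) trace the failure of the gastroenterology match to a shock that reversed the short side. Halaburda (2010) links unraveling to similarity of preferences, whereas our collapse occurs even with independent preferences. Echenique and Pereyra (2016) obtain extensive unraveling from discounting and strategic complementarities. Arnosti, Immorlica and Lucier (2015) give priors under which every mechanism can be blocked, and leave open why some clearinghouses persist while others fail. Du and Livne (2016) and Yenmez (2026) study prevention through transfers, and Doval (2022) proves existence for a different dynamic notion of stability. To our knowledge, no earlier result forces near-total collapse in every stable outcome of a large random market with patient, risk-neutral agents.

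Our tools come from the study of random stable matchings. Pittel (1992) proved a "law of hyperbola" relating the welfare of the two sides. Ashlagi, Kanoria and Leshno (2017) proved that one extra agent pushes every stable matching to the extreme that favors the short side, and Cai and Thomas (2021) gave a short proof, whose strategy we adapt. Those results concern a market drawn at random. Here the agents who wait are selected after their preferences are known, and the selection can undo the short side's advantage. The main work is to control all selections, and all lotteries over them, at once.

Section 2 sets up the model and Section 3 gives a small example. Section 4 states the collapse theorem and outlines its proof. Section 5 treats the other regimes, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 The Basic Model

**Players.** There are $n$ men and $n$ women in the first period. In the second period $K\le n$ men and $K'\le n$ women enter. The pair $(K,K')$ is random and independent of everything else. Throughout, we assume that there are constants $p\in(0,1)$, $q=1-p$ and $\kappa\in[0,1]$ such that
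$$\mathbb P(K<K')\to p,\qquad \mathbb P(K>K')\to q,$$
and $\log(1+K)/\log n$ and $\log(1+K')/\log n$ both tend to $\kappa$ in probability.

One example is $\lceil n^\kappa\rceil$ entrants whose sexes are decided by fair coins. Another is an equal number of entrants on each side, plus one whose side is random.

**Preferences.** Men have i.i.d. types $x_m\sim F$ and women have i.i.d. types $y_w\sim G$. If $m$ and $w$ match, they receive respectively
$$u_{mw}=a(x_m,y_w)+\xi_{mw},\qquad v_{mw}=a'(x_m,y_w)+\xi'_{mw},$$
where $a$ and $a'$ are bounded measurable functions. An unmatched agent receives $0$. All types and shocks are independent. The shocks have a common atomless distribution with
$$-\log\mathbb P(\xi>t)\sim c_0t^\theta\quad\text{as }t\to\infty,$$
for constants $c_0,\theta>0$. Agents maximize expected utility and do not discount.

The natural unit of utility is $h=(\log n/c_0)^{1/\theta}$, roughly the value of one's favorite among $n$ partners. The *score* of a utility $u$ is $\ell(u)=(\max\{u,0\}/h)^\theta$. The tail assumption gives
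$$\mathbb P\big(\ell(u_{mw})>\alpha\mid\text{types}\big)=n^{-\alpha+o(1)},\tag{1}$$
uniformly over types and $\alpha\in[0,3]$. The same holds for $v_{mw}$.

**Game Order.** In the first period, the types of those present and their utilities for one another are public. We denote these data by $\omega$. Pairs may match and leave for good.

In the second period a *stable clearinghouse* selects a stable matching of the remaining agents and the entrants. That is, no agent gets negative utility, and no man and woman both prefer each other to their assignments. The selection may be random and may depend on everything, including who left.

**Comments on Generality.**

- **Mechanisms.** The class includes deferred acceptance with either side proposing, median rules, and rules that reward or punish early behavior.
- **Preferences.** With $a=y_w$ and $a'=x_m$ we have the preferences of Du and Livne plus shocks, which may have any fixed positive scale. With $a=a'=0$ we have independent preferences.
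- **Restrictions.** We need both the shocks and the uncertain short side, so our theorems do not cover the exact model of Du and Livne. The results are asymptotic. Since $h$ grows slowly, they may require very large $n$ when the shocks are small relative to $a$ and $a'$.

## 3 Unraveling in a Small Market

Take three men and three women, indexed modulo 3. The pair $(m_i,w_i)$ has utilities $(4,1)$, the pair $(m_i,w_{i+1})$ has $(z,z)$, and the pair $(m_i,w_{i+2})$ has $(1,4)$, where $z\in\{2,3\}$. One entrant arrives, equally likely to be a man or a woman. The entrant accepts everyone and is worth $3.5$ to everyone on the other side.

If the entrant is a woman, she is unmatched in the man-optimal stable matching, and hence in every stable matching. Each man must then get more than $3.5$, so the men get $4$ and their partners get $1$. A male entrant reverses the roles. Thus every agent expects $2.5$ when all wait, whichever stable clearinghouse is used. If $z=3$, all three compromise pairs want to leave. If $z=2$, no pair does.

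Large random markets have a similar structure. For each $\beta\in[0,1]$, about $n$ pairs have scores $(\beta,1-\beta)$. So the utilities available to most couples, in units of $h$, are bounded by the curve $x^\theta+y^\theta=1$. Imbalance pushes a stable clearinghouse toward one end of this curve or the other. A lottery between the two ends lies below the curve when $\theta>1$ and above it when $\theta<1$.

## 4 Collapse

**Definition 1.** An *early matching* $\mu$ is a set of disjoint first-period pairs who leave. The number of agents on each side who wait is $s(\mu)=n-|\mu|$. For a waiting man $m$ and a waiting woman $w$, let $U_m(\mu)$ and $V_w(\mu)$ be their expected utilities from the clearinghouse, given $\omega$.

**Definition 2.** Let $\pi$ be a lottery over early matchings and let $\eta\ge0$. A pair $e=(m,w)$ is an *$\eta$-violation* in either of two cases.

1. The event $e\in\mu$ has positive probability and, conditional on it, $\mathbb E\,U_m(\mu-e)>u_{mw}+\eta h$ or $\mathbb E\,V_w(\mu-e)>v_{mw}+\eta h$.
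2. The event that both wait has positive probability and, conditional on it, $\mathbb E\,U_m(\mu)<u_{mw}-\eta h$ and $\mathbb E\,V_w(\mu)<v_{mw}-\eta h$.

The lottery is *pairwise stable* if it has no $0$-violation. For a set $X$ of agents, it is *$(\eta,X)$-stable* if every $\eta$-violation has a member in $X$.

For a degenerate lottery, pairwise stability is Definition 2 of Du and Livne (2010), except that an indifferent couple may leave. The weaker notion tolerates gains of up to $\eta h$ and ignores the incentives of the agents in $X$.

**Proposition 1.** *For every $\omega$ and every clearinghouse, a pairwise-stable lottery exists.*

We write "with high probability" for probability tending to 1 as $n\to\infty$.

**Theorem 1.** *Suppose that $\theta>1$ and $\kappa>1/2$. There is $\delta>0$ such that, with high probability, $\omega$ has the following property. For every stable clearinghouse, every set $X$ and every $(\delta,X)$-stable lottery $\pi$,*
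$$\mathbb E_\pi\,s(\mu)\le|X|+n^{1-\delta}.$$
*In particular, every pairwise-stable lottery has $\mathbb E_\pi\,s(\mu)\le n^{1-\delta}$.*

Since $\delta h\to\infty$, no fixed penalty for early contracting prevents the collapse. Nor does compelling $o(n)$ of the early agents to wait.

The proof uses only violations of the second kind. It therefore also covers risk-averse agents, and through them the most common specification of a random market.

**Corollary 1.** *Suppose instead that all utilities are i.i.d. uniform on $[0,1]$, and that $\kappa>1/2$. The conclusion of Theorem 1 for pairwise-stable lotteries still holds.*

*Proof.* Apply Theorem 1 with $a=a'=0$ and half-normal shocks. Their distribution function $H$ is concave and strictly increasing on $[0,\infty)$, with $H(0)=0$. Applying $H$ to every utility gives the uniform model and leaves the stable matchings unchanged. By Jensen's inequality, a $0$-violation of the second kind remains one. ∎

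### 4.1 Roadmap to the Proof of Theorem 1

**Step 1. One number describes a stable matching.** In every stable matching of every submarket, most men have scores near some $\beta$ and most women have scores near $1-\beta$. This is a coarse form of Pittel's law. It follows from properties of the utilities that hold for all subsets simultaneously (Lemmas 1 and 2).

**Step 2. Entrants move that number.** Whatever the preferences of those who wait, the entrants' preferences are still random. This is enough to force $\beta\ge\kappa-o(1)$ when men are short and $\beta\le1-\kappa+o(1)$ when women are short (Lemmas 3–5).

**Step 3. Waiting lies inside the frontier.** When $\kappa>1/2$ these two ranges are disjoint, so $\beta$ is random. By Jensen's inequality, typical waiting values lie a fixed distance below the curve $x^\theta+y^\theta=1$. A given pair then beats its waiting values with probability much larger than $1/n$.

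**Step 4. Compressing the lottery.** The lottery depends on $\omega$, and each pair evaluates it under its own conditional distribution. We replace it by a short list of sampled outcomes. There are few enough such lists for a union bound, which produces a violation.

## 5 Unraveling and Survival

We first examine the benchmark in which everyone waits. This result holds for every $\kappa$, including the case of one entrant.

**Theorem 2.** *Fix $\eta>0$. With high probability, the following hold for every stable clearinghouse.*

1. *All but $\eta n$ men have $|U_m(\emptyset)/h-p|<\eta$, and all but $\eta n$ women have $|V_w(\emptyset)/h-q|<\eta$.*
2. *If $\theta>1$, some early matching gives all but $\eta n$ first-period agents at least $(p^\theta+q^\theta)^{-1/\theta}-\eta$ times their value under universal waiting.*
3. *If $\theta\le1$, universal waiting is $(\eta,X)$-stable for some $X$ with $|X|\le\eta n$.*

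Whether everyone can leave is governed by the number
$$\Theta=\kappa\,(p^\theta+q^\theta).$$

**Theorem 3.**

1. *If $\Theta>1$, there is $\delta>0$ such that, with high probability, for every stable clearinghouse and every $X$, each $(\delta,X)$-stable lottery has $\mathbb E_\pi|\mu|\le|X|+n^{1-\delta}$.*
2. *If $0<\Theta<1$, then with high probability there is an early matching of all $n$ couples that is pairwise stable for every stable clearinghouse.*

Part (2) applies under the hypotheses of Theorem 1. Those markets are therefore not chaotic: a deterministic pairwise-stable outcome exists, and every pairwise-stable outcome is a collapse.

The last result shows that the bound for $(\delta,X)$-stable lotteries in Theorem 1 needs both enough entrants and a stable clearinghouse.

**Proposition 2.** *Fix $\eta>0$. In each case below there is, with high probability, an $(\eta,X)$-stable early matching $\mu$ with $|\mu|\le\eta n$ and $|X|\le\eta n$.*

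1. *We have $\kappa<1/2$, and the clearinghouse runs deferred acceptance with the long side proposing.*
2. *We have $\kappa<1$, and the clearinghouse runs deferred acceptance after discarding every pair in which either score is at most $1/2-\varepsilon$. Here $\varepsilon>0$ is small enough in terms of $\eta$ and $\theta$.*

The clearinghouse in part (2) is not stable. It limits each agent to a list of about $n^{1/2+\varepsilon}$ partners. Che and Tercieux (2019) limit competition within deferred acceptance in a related way, for reasons of efficiency.

The table summarizes the regimes.

| Parameters | Almost all leave | Almost all wait |
|---|---|---|
| $\theta>1$ and $\kappa>1/2$ | forced | impossible |
| $\Theta>1$ | impossible | forced |
| $0<\Theta<1$, with $\theta\le1$ or $\kappa<1/2$ | pairwise stable | approximately stable for some stable clearinghouse |

## 6 Conclusion

A stable clearinghouse in a large random market gives most of the surplus to whichever side turns out to be short. With light-tailed tastes, agents prefer a compromise to this gamble. Once there are $n^{1/2+\varepsilon}$ entrants, no choice among stable matchings and no pattern of departures can keep more than a vanishing share of the early agents. With heavy-tailed tastes and enough entrants, agents prefer the gamble and the clearinghouse survives. Collapse need not harm those who leave, as Theorem 2 shows.

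Two questions remain open. Proposition 2 concerns approximate stability, so we do not know whether exact pairwise stability forces collapse when $\theta>1$ and $\kappa\le1/2$. We also do not determine exact participation when $\theta=\kappa=1$, a boundary case that includes logit shocks.

## 7 Appendix

We use standard facts about strict preferences (Roth and Sotomayor, 1990, Chapter 2). Deferred acceptance, with proposals made in any order, yields the stable matching that is best for every proposer and worst for every receiver. The same agents are unmatched in all stable matchings. Ties have probability zero in our model.

Every lemma also holds with the sexes exchanged. Throughout, $\varepsilon>0$ is a small constant with $1/\varepsilon$ an integer, and $n$ is large.

### 7.1 Proof of Proposition 1

Fix $\Lambda>0$. For $t\in[0,\Lambda]^{n^2}$, let $\pi_t(\mu)$ be proportional to $\prod_{e\in\mu}t_e$. For $e=(m,w)$, let $\pi_t^e$ be the law of $\mu$ given that $m$ and $w$ both wait. It is well defined and continuous in $t$, because the empty matching has weight 1. When $t_e>0$, it is also the law of $\mu-e$ given $e\in\mu$. Put
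$$g_e(t)=\min\big\{u_{mw}-\mathbb E_{\pi_t^e}U_m,\;v_{mw}-\mathbb E_{\pi_t^e}V_w\big\}.$$

By Brouwer's theorem, the map that replaces each $t_e$ by the projection of $t_e+g_e(t)$ onto $[0,\Lambda]$ has a fixed point. At that point, $t_e>0$ implies $g_e\ge0$, and $t_e<\Lambda$ implies $g_e\le0$.

Let $\Lambda\to\infty$ along a sequence on which these lotteries converge to some $\pi$. If $\pi(e\in\mu)>0$, then eventually $t_e>0$, so in the limit $e$ is not a violation of the first kind. If $\pi(\text{both wait})>0$, then $t_e=\pi_t(e\in\mu)/\pi_t(\text{both wait})$ stays bounded. Hence eventually $t_e<\Lambda$, and in the limit $e$ is not a violation of the second kind. ∎

### 7.2 Stable matchings of all submarkets

Draw $n$ potential entrants on each side, of whom the first $K$ men and the first $K'$ women arrive. Together with the early agents they form the *pool*. A *market* is a subset of the pool.

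For a matching $\nu$, let $\ell_i(\nu)$ be the score of agent $i$'s utility. Define
$$B(\nu)=\sum_w n^{-\min\{\ell_w(\nu),1\}},$$
summing over the women in the market. By (1), this is roughly the number of women who would accept a new man.

**Lemma 1.** *With high probability the pool has the following properties.*

*(R1) No score exceeds 3, and at most $n^{1-\varepsilon}$ pairs have $\ell(u_{mw})+\ell(v_{mw})>1+2\varepsilon$.*

*(R2) For all $\alpha,\alpha'\ge0$, any set of at least $n^{\alpha+\alpha'+\varepsilon}$ men and any set of at least that many women contain a pair with $\ell(u_{mw})>\alpha$ and $\ell(v_{mw})>\alpha'$.*

*Proof.* The bound of 3 follows from (1) and a union bound. If two scores sum to more than $1+2\varepsilon$, rounding them down to multiples of $\varepsilon/4$ leaves a sum above $1+3\varepsilon/2$. The expected number of such pairs is therefore at most $n^{1-3\varepsilon/2+o(1)}$, and Markov's inequality gives (R1).

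For (R2), we may assume $\alpha+\alpha'\le1$. After rounding up, it suffices to treat finitely many multiples $\alpha,\alpha'$ of $\varepsilon/4$ and sets of size $r=\lceil n^{\alpha+\alpha'+\varepsilon/2}\rceil$. Given the types, the failure probability is at most
$$(2n)^{2r}\exp\big(-r^2n^{-\alpha-\alpha'-o(1)}\big)\to0.\qquad∎$$

**Lemma 2.** *Assume (R1) and (R2), and let $\nu$ be a stable matching of any market.*

1. *There is $\beta(\nu)\in[0,1]$ such that all but $3n^{1-\varepsilon}$ men have scores within $5\varepsilon$ of $\beta(\nu)$, and all but $3n^{1-\varepsilon}$ women have scores within $5\varepsilon$ of $1-\beta(\nu)$. We call the other agents exceptional.*
2. *If $B(\nu)\ge n^b$ with $b\ge4\varepsilon$, then all but $n^{1-\varepsilon}$ men have scores above $b-4\varepsilon$. If the market also has more than $4n^{1-\varepsilon}$ men, then $\beta(\nu)\ge b-9\varepsilon$.*

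*Proof.* (1) Let $\beta$ be the largest multiple of $\varepsilon$ in $[0,1]$ such that fewer than $n^{1-\varepsilon}$ men have scores below $\beta$.

We claim that fewer than $n^{1-\varepsilon}$ women have scores below $1-\beta-3\varepsilon$. This is trivial if $\beta>1-3\varepsilon$. Otherwise at least $n^{1-\varepsilon}$ men have scores below $\beta+\varepsilon$. If the claim failed, (R2) with $(\beta+\varepsilon,\,1-\beta-3\varepsilon)$ would give a blocking pair.

A man with score above $\beta+5\varepsilon$ is matched either to one of these women or within a pair counted in (R1). A woman with score above $1-\beta+2\varepsilon$ is matched either to a man with score below $\beta$ or within such a pair. This proves (1).

(2) Women with scores at least 1 contribute at most 2 to $B$. So for some $\gamma\in\{\varepsilon,2\varepsilon,\dots,1\}$, the number of women with scores in $[\gamma-\varepsilon,\gamma)$ is at least
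$$\varepsilon(n^b-2)\,n^{\gamma-\varepsilon}\ge2n^{b+\gamma-2\varepsilon}.$$
There are at most $2n$ women, so $b+\gamma-2\varepsilon\le1$. By stability and (R2) with $(b-4\varepsilon,\gamma)$, fewer than $n^{b+\gamma-3\varepsilon}\le n^{1-\varepsilon}$ men have scores at most $b-4\varepsilon$. For the last assertion, take a man who is neither one of these nor exceptional. ∎

**Typical first periods.** In each proof below, $R$ is an event of probability $1-o(1)$ on which (R1) and (R2) hold. Let $Z$ be the largest positive part of a utility in the pool, divided by $h$. For $z\ge1$ we have $\mathbb P(Z>z)\le8n^{2-z^\theta/2}$, so $\mathbb EZ^2$ is bounded. By the Cauchy–Schwarz and Markov inequalities, there is a sequence $\rho_n\to0$ such that with high probability
$$\mathbb E\big[(1+Z)\mathbf 1_{R^c}\mid\omega\big]\le\rho_n.$$
We call such an $\omega$ *typical*.

For typical $\omega$, the failure of $R$ contributes $o(h)$ to every waiting value, uniformly over early matchings and clearinghouses. All waiting values lie in $[0,Ch]$, where $C=3^{1/\theta}+1$. Since $\mathbb P(R\mid\omega)>0$, properties (R1) and (R2) hold among the early agents.

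### 7.3 The advantage of the short side

The first lemma is a version of the coupon-collector argument of Wilson (1972).

**Lemma 3.** *Consider $N$ women and at most $N$ men. Each woman accepts the men above some fixed nonnegative threshold. Let $T$ be a set of men and let $\alpha\ge0$. Suppose that the vectors $(u_{mw},v_{mw})$ with $m\in T$ are independent and that all other utilities are fixed. Suppose also that for each $m\in T$ and each $w$, with probability at least $r$, we have $\ell(u_{mw})>\alpha$ and $w$ accepts $m$.*

*Then for each integer $L\ge1$, with probability at least $1-Ne^{-rL}$, fewer than $L$ men of $T$ have scores at most $\alpha$ in the man-optimal stable matching.*

*Proof.* Delete all pairs that are not mutually acceptable. In the list of each man of $T$, insert a marker just after the women to whom he gives a score above $\alpha$. Run deferred acceptance one step at a time. At each step, the lowest-indexed free man with a nonempty list either proposes or passes his marker. A man of $T$ who ends with a score at most $\alpha$ has passed his marker.

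For a woman $w$, consider the run with $w$ deleted. It is independent of the utilities involving $w$. Hence, with probability at least $1-e^{-rL}$, either fewer than $L$ markers are passed in that run, or one of the first $L$ men to pass has $w$ ahead of his marker in his true list. Suppose that this holds for every $w$, and that the true run reaches an $L$-th passing.

If some $w$ has had no proposal by then, the true run has so far coincided with the run without her. One of the $L$ men would then have proposed to her before passing, a contradiction. So every woman is engaged while the passing man is free. This is impossible with at most $N$ men. ∎

The next lemma is a known property of entry (compare Roth and Sotomayor, 1990, Theorem 2.26). We include its proof.

**Lemma 4.** *Let $\nu$ be stable in a market, and let $\nu'$ be stable after a man $m^*$ is added. If $m^*$ is matched in $\nu'$, his partner prefers him to her assignment in $\nu$.*

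*Proof.* Let $W$ be the set of women who strictly prefer $\nu$ to $\nu'$. Take $w\in W$ and let $m=\nu(w)$. Since $\nu'$ is stable, $m$ prefers $\nu'(m)$ to $w$. Since $\nu$ is stable, $\nu'(m)\in W$. Thus $w\mapsto\nu'(\nu(w))$ maps $W$ injectively into itself, and so onto itself. Every woman of $W$ is therefore matched in $\nu'$ to one of the original men, and the partner of $m^*$ is not in $W$. ∎

**Lemma 5.** *Fix $b\in(\varepsilon,1]$. Consider a market with more women than men. Suppose it contains a set $T$ of at least $n^b$ men whose types and shocks, in both directions, are drawn as in the model. All other data are fixed arbitrarily. With probability $1-o(1)$, uniformly over the fixed data, every stable matching has $B\ge n^{b-\varepsilon}$.*

*Proof.* Add an independent man $m^*$, drawn like those of $T$. There are still at least as many women as men. Put $\alpha=b-\varepsilon/2$. Given the types, apply Lemma 3 to $T\cup\{m^*\}$ with $r=n^{-\alpha-o(1)}$ and $L=\lceil n^{b-\varepsilon/4}\rceil$. In the man-optimal matching, the expected fraction of these men with scores at most $\alpha$ is $o(1)$. They are exchangeable, so $m^*$ has a score above $\alpha$ with probability $1-o(1)$.

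Let $\nu$ be the woman-optimal matching of the original market, which minimizes $B$ among stable matchings. By Lemma 4, with probability $1-o(1)$ some woman $w$ has $\ell(u_{m^*w})>\alpha$ and prefers $m^*$ to her assignment in $\nu$. Given the original market, (1) and a union bound show that this has probability at most $n^{-\alpha+o(1)}B(\nu)$. Therefore
$$1-o(1)\le\mathbb P\big(B(\nu)\ge n^{b-\varepsilon}\big)+n^{-\varepsilon/2+o(1)}.\qquad∎$$

Take $T$ to be the late men and $b=\kappa-\varepsilon$. We obtain, uniformly over $\omega$ and the early matching,
$$\mathbb P\big(K<K'\text{ and some second-period stable matching has }B<n^{\kappa-2\varepsilon}\ \big|\ \omega\big)=o(1),\tag{2}$$
whenever $\kappa>2\varepsilon$.

### 7.4 Proof of Theorem 1

**Constants.** Fix $\kappa'\in(1/2,\kappa)$ and let $p_0=\min\{p,q\}/2$. Let $D$ be the set of points
$$\big(\mathbb E\beta^{1/\theta},\ \mathbb E(1-\beta)^{1/\theta}\big),$$
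as $\beta$ ranges over $[0,1]$-valued random variables with $\mathbb P(\beta\ge\kappa')\ge p_0$ and $\mathbb P(\beta\le1-\kappa')\ge p_0$. The laws of these variables form a convex, weakly compact set, so $D$ is convex and compact.

None of these variables is constant, and $\theta>1$. The strict form of Jensen's inequality therefore gives $x^\theta+y^\theta<1$ on $D$. Hence there is $c>0$ with
$$(x+c)^\theta+(y+c)^\theta\le1-c\qquad\text{for all }(x,y)\in D.\tag{3}$$
Choose $\varepsilon$ with $(5\varepsilon)^{1/\theta}<c/8$ and $11\varepsilon<\kappa-\kappa'$. Then choose $0<\delta<\min\{c/7,\varepsilon/2\}$. Let $R$ be the event of Lemma 1.

**Waiting values.** Fix a typical $\omega$ and a stable clearinghouse. We claim that each early matching $\mu$ has a point $(x(\mu),y(\mu))\in D$ and numbers $d_i(\mu)\ge0$, one for each waiting agent, such that $\sum_i d_i(\mu)\le8n^{1-\varepsilon}$ and
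$$\frac{U_m(\mu)}h\le x(\mu)+\frac c8+Cd_m(\mu),\qquad\frac{V_w(\mu)}h\le y(\mu)+\frac c8+Cd_w(\mu).\tag{4}$$

If $s(\mu)\le4n^{1-\varepsilon}$, take any point of $D$ and $d_i=1$.

Otherwise, let $\nu$ be the matching the clearinghouse selects. Put $\beta=\beta(\nu)$ on $R$ and $\beta=0$ off $R$. By (2) and Lemma 2, we have $\beta\ge\kappa-11\varepsilon>\kappa'$ with probability at least $p-o(1)$. Symmetrically, $\beta\le1-\kappa'$ with probability at least $q-o(1)$. So $\beta$ defines a point of $D$.

Let $d_i$ be the probability that $R$ holds and $i$ is exceptional. These numbers sum to at most $6n^{1-\varepsilon}$. Inequality (4) follows from $(\beta+5\varepsilon)^{1/\theta}\le\beta^{1/\theta}+(5\varepsilon)^{1/\theta}$ and the same bound for $1-\beta$.

**Conditional values.** Suppose that $\mathbb E_\pi s(\mu)>|X|+n^{1-\delta}$. For $m,w\notin X$, let $f_{mw}$ be the probability that both wait. Let $\bar U_{mw}$, $\bar V_{mw}$ and $\bar d_{mw}$ be the expectations of $U_m/h$, $V_w/h$ and $d_m+d_w$ conditional on that event. Then
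$$\sum f_{mw}\ge\mathbb E_\pi\big[\max\{s(\mu)-|X|,0\}^2\big]\ge n^{2-2\delta},\qquad\sum f_{mw}\bar d_{mw}\le8n^{2-\varepsilon}.$$

Discard the pairs with $\bar d_{mw}>c/(8C)$ or $f_{mw}<n^{-3\delta}$. They contribute $O(n^{2-\varepsilon})+n^{2-3\delta}=o(n^{2-2\delta})$ to the first sum. Since $f_{mw}\le1$, at least $n^{2-3\delta}$ pairs remain. By (4) and the convexity of $D$, each remaining pair has a point $(x,y)\in D$ with
$$\bar U_{mw}\le x+c/4,\qquad\bar V_{mw}\le y+c/4.\tag{5}$$

**Tables.** We now use sampling in the manner of Althöfer (1994). A *table* has $\lceil n^{4\delta}\rceil$ rows. Each row lists some first-period agents and assigns to each a multiple of $c/8$ in $[0,C]$. There are $\exp(O(n^{1+4\delta}))$ tables.

A pair is *frequent* in a table if its members appear together in at least $n^\delta/2$ rows. Let $\hat U_{mw}$ and $\hat V_{mw}$ be their average entries over those rows. A frequent pair is *promising* if
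$$(\hat U_{mw}+c/2)^\theta+(\hat V_{mw}+c/2)^\theta\le1-c.$$

Fix a table and the types. By (1), the promising pairs independently satisfy
$$u_{mw}>(\hat U_{mw}+c/2)h\quad\text{and}\quad v_{mw}>(\hat V_{mw}+c/2)h,\tag{6}$$
each with probability at least $n^{-1+c-o(1)}$. If there are at least $n^{2-3\delta}$ promising pairs, the probability that none satisfies (6) is at most $\exp(-n^{1+c-3\delta-o(1)})$.

Since $7\delta<c$, a union bound over tables applies. With high probability, every table with at least $n^{2-3\delta}$ promising pairs has one that satisfies (6). This property depends only on $\omega$, and we assume it from now on.

**Wrapping up.** Build a table from independent draws of $\pi$. Each row lists the waiting agents outside $X$, with their waiting values divided by $h$ and rounded down.

By the Chernoff bound, a pair with $f_{mw}\ge n^{-3\delta}$ is frequent except with probability at most $\exp(-n^\delta/8)$. Given the set of rows in which a pair appears together, those rows are independent draws from $\pi$ conditioned on both waiting. By Hoeffding's inequality, the probability that the pair is frequent and violates
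$$|\hat U_{mw}-\bar U_{mw}|\le c/4,\qquad|\hat V_{mw}-\bar V_{mw}|\le c/4\tag{7}$$
is $\exp(-\Omega(n^\delta))$. There are only $n^2$ pairs. So in some table every remaining pair is frequent and every frequent pair satisfies (7).

By (3), (5) and (7), every remaining pair is promising in this table. Hence some promising pair satisfies (6). Its members lie outside $X$, and (7) gives
$$u_{mw}/h>\bar U_{mw}+c/4,\qquad v_{mw}/h>\bar V_{mw}+c/4.$$
This is a $\delta$-violation of the second kind, so $\pi$ is not $(\delta,X)$-stable. ∎

### 7.5 Proof of Theorem 2

When everyone waits there is no selection. We may therefore apply Lemma 5, without conditioning on $\omega$, to the $n$ early men with $b=1$, and likewise to the early women. By Lemma 2, with high probability every stable matching has $\beta\ge1-10\varepsilon$ if $K<K'$ and $\beta\le10\varepsilon$ if $K>K'$. Include this in $R$, and fix a typical $\omega$.

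The expected number of exceptional agents on $R$ is at most $6n^{1-\varepsilon}$. So all but $o(n)$ agents are exceptional with probability at most $\varepsilon$. Such a man has a score within $15\varepsilon$ of 1 with probability at least $p-\varepsilon-o(1)$, and a score at most $15\varepsilon$ with probability at least $q-\varepsilon-o(1)$. Utilities on $R$ are at most $Ch$. The same holds for women with $p$ and $q$ exchanged. Taking $\varepsilon$ small proves (1).

For (2), put $\lambda=(p^\theta+q^\theta)^{1/\theta}$. Take a maximal matching among the early pairs whose scores exceed $(p/\lambda)^\theta-\varepsilon$ and $(q/\lambda)^\theta-\varepsilon$ respectively. These thresholds sum to $1-2\varepsilon$, so by (R2) fewer than $n^{1-\varepsilon}$ men are left out. Now take $\varepsilon$ small and apply (1) with a smaller $\eta$.

For (3), let $X$ contain the agents excluded in (1), applied with $\eta/4$, and the members of the early pairs counted in (R1). An $\eta$-violation outside $X$ would have scores summing to more than $(p+\eta/2)^\theta+(q+\eta/2)^\theta$. Since $p^\theta+q^\theta\ge1$, this exceeds $1+2\varepsilon$ for small $\varepsilon$. The pair would then lie in $X$, a contradiction. ∎

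### 7.6 Proof of Theorem 3

Lemma 2 describes most agents. Here we need to control one particular agent, who returns to the market after breaking an engagement.

**Lemma 6.** *Fix $\alpha\in[0,1]$, a market and a man $m$ in it. Let $W$ contain all women of the market but one. Suppose that the shocks between $m$ and $W$ are random and all other data are fixed. The probability that the woman-optimal matching has both $B\ge n^{\alpha+2\varepsilon}$ and $\ell_m\le\alpha$ is at most $\exp(-n^{\varepsilon/2})$.*

*Proof.* Run woman-proposing deferred acceptance, revealing $u_{mw}$ only when $w$ proposes to $m$. Put $J=\lceil n^{\alpha+\varepsilon}\rceil$. The probability that $m$ receives at least $J$ proposals from $W$, and gives each of the first $J$ a score at most $\alpha$, is at most
$$(1-n^{-\alpha-o(1)})^J\le\exp(-n^{\varepsilon-o(1)}).$$

It remains to treat the case of fewer than $J$ proposals. Fix $P\subseteq W$ with $|P|<J$. Let $\nu_P$ be the outcome when the women of $W\setminus P$ delete $m$ from their lists. It is independent of their utilities for $m$.

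If $P$ is exactly the set of women in $W$ who propose to $m$, then the true outcome is $\nu_P$, and no woman of $W\setminus P$ prefers $m$ to her assignment. Given $\nu_P$ with $B(\nu_P)\ge n^{\alpha+2\varepsilon}$, the last event has probability at most
$$\exp\big(-n^{-o(1)}(n^{\alpha+2\varepsilon}-J-3)\big).$$
Here we used (1), after removing from $B$ the women of $P$, the woman outside $W$, and the women with scores above 1. There are at most $(2n+1)^J$ sets $P$, so this case has probability at most $\exp(-n^{\alpha+2\varepsilon-o(1)})$. ∎

#### Part (1)

Call a pair $e=(m,w)$ outside a market $M$ *unlucky for $M$* if the woman-optimal matching of $M\cup\{m,w\}$ has $B\ge n^{\kappa-2\varepsilon}$ and $\ell_m\le\kappa-4\varepsilon$, or if the same holds with the sexes exchanged.

Condition on all types and on the shocks within $M$. Disjoint pairs are then unlucky independently, because the events depend on disjoint sets of shocks. Put $r=\lceil n^{1-\varepsilon/4}\rceil$. By Lemma 6, the probability that some market has $r$ disjoint unlucky pairs is at most
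$$2^{4n}(2n)^{2r}\big(2e^{-n^{\varepsilon/2}}\big)^r\to0.$$
Include in $R$ the event that no market does, and fix a typical $\omega$.

For $e\in\mu$, let $d_e(\mu)$ be the probability that $R$ holds and $e$ is unlucky for the second-period market under $\mu$. Then $\sum_{e\in\mu}d_e(\mu)\le r$. Apply (2) to $\mu-e$. Since the woman-optimal matching is the worst stable matching for $m$,
$$U_m(\mu-e)/h\ge\big(p-d_e(\mu)-o(1)\big)(\kappa-4\varepsilon)^{1/\theta}.$$
The same bound holds for $V_w(\mu-e)/h$ with $q$ in place of $p$.

Let $\pi$ be $(\delta,X)$-stable, and write $\mathbb E_\pi|\mu|=\sum_e\pi(e\in\mu)$. Pairs that meet $X$ contribute at most $|X|$. Pairs with $\mathbb E_\pi[d_e\mid e\in\mu]>\varepsilon$ contribute at most $r/\varepsilon$. Every other pair that contributes is not a violation of the first kind, so
$$u_{mw}/h\ge(p-2\varepsilon)(\kappa-4\varepsilon)^{1/\theta}-\delta,\qquad v_{mw}/h\ge(q-2\varepsilon)(\kappa-4\varepsilon)^{1/\theta}-\delta.$$
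Since $\Theta>1$, its scores sum to more than $1+2\varepsilon$ when $\varepsilon$ and $\delta$ are small. By (R1) there are at most $n^{1-\varepsilon}$ such pairs. Taking $\delta<\varepsilon/4$ completes the proof. ∎

#### Part (2)

Put $\sigma=\kappa^{1/\theta}>0$. Choose $\eta>0$ with $\max\{p,q\}+2\eta<1$ and $\kappa\big((p+\eta)^\theta+(q+\eta)^\theta\big)<1$. Call an early pair *suitable* if
$$\frac{u_{mw}}{\sigma h}\in(p+\eta,\,p+2\eta),\qquad\frac{v_{mw}}{\sigma h}\in(q+\eta,\,q+2\eta).$$
Given the types, pairs are suitable independently, each with probability at least $n^{-1+c'}$ for some $c'>0$. A random bipartite graph with $n$ vertices on each side and edge probability at least $2\log n/n$ has a perfect matching with high probability (Erdős and Rényi, 1964). Let $\mu$ be a perfect matching of suitable pairs, and let $\omega$ be typical.

Fix $(m,w)\in\mu$. If they break their engagement, the market consists of them and the entrants. We bound $w$'s waiting value there, with estimates that are uniform over suitable pairs. With probability $1-o(1)$ we have $K\le n^{\kappa+\varepsilon/2}$ and no man present gives her a score above $\kappa+\varepsilon$.

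Suppose that $K<K'$. By (2) and Lemma 6, with probability $1-o(1)$ the score of $m$ exceeds $\kappa-4\varepsilon$ in every stable matching. For small $\varepsilon$ this is more than $\kappa(p+2\eta)^\theta$, so he is not matched to $w$.

Now remove $w$. There are still at least as many women as men. Let $\nu$ be the man-optimal matching of this smaller market. By Lemma 3, with probability $1-o(1)$, for each $\alpha\in\{\varepsilon,2\varepsilon,\dots,1\}$ at most $n^{\alpha+\varepsilon}$ late men have scores at most $\alpha$ in $\nu$. Hence
$$\sum_{m'\text{ late}}n^{-\min\{\ell_{m'}(\nu),1\}}\le1+n^{2\varepsilon}/\varepsilon\le n^{3\varepsilon}.$$

By Lemma 4, any stable partner of $w$ prefers her to his assignment in $\nu$. Her shocks with the late men are independent of $\nu$. So the probability that some late man prefers her and gives her a score above $4\varepsilon$ is at most $n^{-\varepsilon+o(1)}$.

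Thus, apart from an event of probability $o(1)$, her score is at most $4\varepsilon$ when $K<K'$ and at most $\kappa+\varepsilon$ otherwise. For small $\varepsilon$,
$$V_w(\mu-(m,w))/h\le q(\kappa+\varepsilon)^{1/\theta}+(4\varepsilon)^{1/\theta}+o(1)<(q+\eta)\sigma<v_{mw}/h.$$
The argument for $m$ is symmetric. Every early agent strictly prefers the early match and none waits, so $\mu$ is pairwise stable. ∎

### 7.7 Proof of Proposition 2

In both cases we find $\mu$, depending only on $\omega$, such that with high probability $|\mu|=o(n)$ and all but $o(n)$ waiting agents obtain scores above $1/2-6\varepsilon$.

This suffices. By Markov's inequality, with high probability all but $o(n)$ agents have waiting values at least $(1-\varepsilon)(1/2-6\varepsilon)^{1/\theta}h$. Let $X$ contain the other waiting agents, the agents who leave, and the members of the early pairs counted in (R1). For small $\varepsilon$, an $\eta$-violation outside $X$ would have both scores above $1/2+\varepsilon$, and so would lie in $X$.

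#### Part (1)

Take $\varepsilon$ with $\kappa<1/2-3\varepsilon$, and put $\tau=1/2-\varepsilon$. Call the first $Q=\lceil n^{1/2-2\varepsilon}\rceil$ early agents on each side *buffers*. An agent *admires* a buffer if the agent's score for that buffer exceeds $\tau$. By (1), each agent admires some buffer with probability at most $n^{-\varepsilon+o(1)}$.

Let all early admirers leave, together with just enough of the highest-indexed non-buffers to equalize the numbers. Pair them arbitrarily. Then $|\mu|=o(n)$ with high probability.

Call a buffer *idle* if it waits and no entrant admires it. No one in the second period admires an idle buffer. With high probability $K,K'\le n^{1/2-3\varepsilon}$, so each buffer is idle with probability $1-o(1)$. Hence with high probability each side has at least $Q/2\ge|K-K'|$ idle buffers. By symmetry, suppose that $K<K'$, so that the outcome $\nu$ is woman-optimal.

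*The women.* Condition on $K$, $K'$, all types, and who admires whom. The utilities remain independent. Form an auxiliary market by deleting the idle women and letting men accept only scores above $\tau$. It has no more women than men. Let $\nu'$ be its woman-optimal matching.

Apply Lemma 3, with the sexes exchanged, to the waiting non-buffer women. Use $\alpha=\tau-\varepsilon$, $r=n^{-1+3\varepsilon-o(1)}$ and $L=\lceil n^{1-\varepsilon}\rceil$. This value of $r$ is valid for buffer men too, because $\alpha<\tau$. With high probability, all but $o(n)$ waiting women have scores above $1/2-2\varepsilon$ in $\nu'$.

No woman does worse in $\nu$ than in $\nu'$. Otherwise, consider the first time in the true run of deferred acceptance that a woman $w$ is rejected by $m=\nu'(w)$, in favor of some $w'$. Then $m$ gives $w'$ a score above $\tau$, so $w'$ is not idle. She has not been rejected by a partner from $\nu'$, so she prefers $m$ to her assignment there. Thus $(m,w')$ blocks $\nu'$, a contradiction.

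*The men.* Condition instead on $K$, $K'$, the women's types, all data of the buffer men and late men, and the set of admirers. The waiting non-buffer men number at least $n^\tau$ with high probability. They are i.i.d., with the law of the model conditioned on admiring no buffer, an event of probability $1-o(1)$.

Repeat the proof of Lemma 5 for these men with $b=\tau$, drawing $m^*$ from the same conditional law. Its use of Lemma 3 is valid, because the utilities are still independent given the types and $\tau-\varepsilon/2<\tau$. Exchangeability is preserved, and the final union bound changes by a factor $1+o(1)$. So $B(\nu)\ge n^{\tau-\varepsilon}$ with high probability. By Lemma 2, all but $n^{1-\varepsilon}$ men have scores above $\tau-5\varepsilon=1/2-6\varepsilon$.

#### Part (2)

Take $\mu=\emptyset$. The outcome is a maximal matching among the pairs whose two scores exceed $1/2-\varepsilon$. By (R2), one side has fewer than $n^{1-\varepsilon}$ unmatched agents. The other has fewer than $n^{1-\varepsilon}+|K-K'|$, which is $o(n)$ with high probability because $\kappa<1$. ∎
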